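\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{A saddle-point algorithm\\ for semidefinite feasibility problems\\ with many sparse constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A saddle-point algorithm for SDP}
\institute{}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm which either finds a positive definite $n\times n$ matrix satisfying $m$ homogeneous linear equations or proves that every solution of unit trace has an eigenvalue below $\delta$. It follows the saddle points of a potential function chosen so that the $m\times m$ Gram matrix of the scaled equations changes slowly. As a result, the linear systems with this matrix are solved in almost quadratic amortized time. If the equations have $N$ nonzero coefficients, the expected running time is $O(n^{1/2+\zeta}(N^2+n^{9/4})\log(2/\delta))$ for every fixed $\zeta>0$. For $N=O(m)$ and $m=n^a$, this improves the earlier bounds by a polynomial factor in the whole range $1<a<2$.
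\end{abstract}

\section{Introduction}

This paper is about the complexity of finding a positive definite matrix of order $n$ in the solution space of $m$ linear equations. We are mainly interested in systems with many more than $n$ equations, each having few nonzero coefficients. Such systems come from relaxations of combinatorial problems. The Lov\'asz theta function, for example, has one equation for each edge of a graph. Up to the factor $n^\zeta\log(2/\delta)$, which we omit throughout the introduction, our running time is
\[
\sqrt n\,(\cT+m^2+n^{9/4}),
\]
where $\cT$ is the cost of assembling the Gram matrix of the scaled equations. For $m\ge n^{9/8}$ equations with $O(m)$ nonzero coefficients in total, this is $\sqrt n\,m^2$.

Our starting point is the projective algorithm of Chubanov \cite{chubanov}. Like the methods of Pe\~na and Soheili \cite{pena}, Louren\c co et al.\ \cite{lourenco}, and Kanoh and Yoshise \cite{kanoh}, it alternates projections with rescalings of the cone. It runs in time $n(m^2n^2+n^{4.5}+n^2c_{\min})$, where $c_{\min}$ is the cost of computing a minimum eigenvalue, and it improves on \cite{lourenco} when $m\ge n$.

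Interior-point methods have better bounds. We quote them using the recent estimate $\omega\le 9/4$ for the exponent of matrix multiplication \cite{openai} and its rectangular extension \cite{uznanski}. The classical method \cite{nn} factors a Gram matrix in each of its $\sqrt n$ iterations and takes time $\sqrt n(\cT+m^{9/4}+n^{9/4})$. For dense data, the work of Jiang et al.\ \cite{jklps} and Huang et al.\ \cite{hjstz} was improved by Song and Zhang \cite{sz-fast}. For $n\le m\le n^2$, their bound is successively $n^2m^{5/4}$, $\sqrt n\,m^{9/4}$ and $mn^{5/2}$. They also have a solver for sparse data, but it concerns $m=\Theta(n)$.

For sparse data with $m\gg n$, the dominant cost is the factorization. It can be reduced by observing that a rank-one change of the scaling changes the Gram matrix by rank $O(n)$. In this way, Jiang, Natura and Weinstein \cite{jnw} solve sum-of-squares programs in time $nm^{1.87}$. This bound has the form $nm^{\omega-1/2}$ and would now read $nm^{7/4}$.

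In linear programming, quadratic cost per iteration is possible because a short step changes the Gram matrix by $O(1)$ in the relative Frobenius norm; see Lee and Sidford \cite{ls-inverse}. For the logarithmic barrier of the semidefinite cone, the change can be of order $\sqrt n$, an obstacle pointed out in \cite[Section 1.2.4]{jklps}. We follow a different path, which has ess 	entially the same number of steps and on which the change is $O(m^{1/4})$. This is small enough to be absorbed in almost quadratic time.

Several ingredients are borrowed. Our potential function contains the log-determinant of a weighted Gram matrix. This term is the core of the barrier of Lee and Sidford \cite{ls-barrier} and of its matrix version by Song and Zhang \cite{sz-barrier}. There it serves to reduce the number of iterations when $m<n$, and its gradient is estimated by random sampling, as it is here. The Frobenius stability of Hessians was studied by Laddha, Lee and Vempala \cite{llv} and used by Vladu \cite{vladu} to maintain a preconditioner. Our scaling operator is that of Helmberg et al.\ \cite{hrvw}.

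The new point is the use of the log-determinant with the small coefficient $m^{-1/2}$. For this coefficient, the matrix in the potential function is itself a valid Newton matrix, it changes slowly, and about $\sqrt m$ random vectors give the gradient accurately enough.

Our bound is smaller than that of \cite{chubanov} for all data, although our algorithm, unlike Chubanov's, is randomized. The improvement over interior-point methods is for sparse and for low-rank equations. We do not improve on \cite{sz-fast} for dense data. We count arithmetic operations, comparisons, square roots and Gaussian samples at unit cost, and do not study bit complexity.

\section{Projective transformations and Gram matrices}

Let $A_1,\dots,A_m$ be linearly independent elements of the space $\mathbb S^n$ of symmetric matrices, so that $m\le n^2$. We write $\ip{U}{V}=\tr(U^TV)$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms. Put $A(X)=(\ip{A_i}{X})_i$ and $A^*y=\sum_i y_iA_i$, and let $\cY$ be the range of $A^*$. The problem is
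\begin{equation}\label{problem}
A(X)=0,\qquad X\succ0.
\end{equation}
A product of semidefinite cones is covered by taking the $A_i$ block diagonal and keeping the diagonal blocks of a solution.

Let $\Delta=\{X\succeq0:\tr X=1\}$ be the spectraplex. Let $\lambda^*$ be the largest value of $\lambda_{\min}(X)$ over the solutions in $\Delta$, and $\lambda^*=0$ if there are none. If $S\in I+\cY$ is positive definite, every solution $X\in\Delta$ satisfies $\ip SX=1$. Hence
\begin{equation}\label{certificate}
\lambda^*\tr S\le1.
\end{equation}
Thus such a matrix with $\tr S>1/\delta$ certifies that $\lambda^*<\delta$.

For $X,P\in\mathbb S^n$ and $M\in\mathbb S^m$, define
\[
H(X,P)=\big(\tr(A_iXA_jP)\big)_{i,j},\qquad H^*(M,P)=\sum_{i,j}M_{ij}A_iPA_j.
\]
Both maps are bilinear and take positive semidefinite arguments to positive semidefinite values. They are therefore monotone on such arguments. Moreover,
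\[
\ip{M}{H(X,P)}=\ip{X}{H^*(M,P)}=\ip{P}{H^*(M,X)}.
\]
We denote by $\cT$ an upper bound on the time needed to evaluate any of $A$, $A^*$, $H$ and $H^*$.

A {\em state} is a pair $p=(S,X)$ of positive definite matrices with $S\in I+\cY$. The matrix $X$ need not satisfy any equations. With a state we associate
\[
H=H(X,S^{-1}),\qquad \Sigma_1=H^*(H^{-1},S^{-1}),\qquad \Sigma_2=H^*(H^{-1},X).
\]
We also use the following positive definite operator on $\mathbb S^n$ and its Euclidean norm:
\[
J(U)=\tfrac12(XUS^{-1}+S^{-1}UX),\qquad |U|^2=\ip{U}{J(U)}.
\]
Note that $AJA^*=H$.

A displacement $(\dot S,\dot X)\in\cY\times\mathbb S^n$ of a state is described by its {\em coordinates} $h=(Y,Z)$ at $p$. The coordinates and the norm of the displacement are defined by
\[
\dot S=Y,\qquad \dot X=J(Z-Y),\qquad \|h\|_p^2=|Y|^2+|Z|^2.
\]

The matrix $S$ induces the projective transformation $V\mapsto S^{1/2}VS^{1/2}/\ip SV$ of $\Delta$. In the proofs we often apply its linear part. That is, we replace $X$ by $S^{1/2}XS^{1/2}$ and multiply each of $S,A_i,Y,Z,\Sigma_1,\Sigma_2$ by $S^{-1/2}$ on both sides. This changes neither $H$ nor the norms, and we call the resulting state {\em normalized}. It has $S=I$ and $|U|=\|X^{1/2}U\|_F$.

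Let $B_1,\dots,B_m$ be a basis of $\cY$ that is orthonormal for $|\cdot|$. At a normalized state, the matrices $C_i=X^{1/2}B_i$ are orthonormal for the Frobenius norm, and
\begin{equation}\label{sigma}
\Sigma_1=\sum_iB_i^2,\qquad \Sigma_2=\sum_iB_iXB_i,\qquad \tr(X\Sigma_1)=\tr\Sigma_2=m.
\end{equation}
The matrices $\Sigma_1$ and $\Sigma_2$ measure the sensitivity of $H$ to its two arguments. The potential function will control only $\Sigma_1$ directly. The next lemma transfers this control to $\Sigma_2$.

\begin{lemma}\label{transfer}
If $X$ has at most $r$ eigenvalues greater than $2$ at a normalized state, then $\Sigma_2\preceq rI+2\Sigma_1$.
\end{lemma}
{\bf Proof.} Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $X$ with eigenvalues $x_1,\dots,x_n$. For a unit vector $u$,
\[
u^T\Sigma_2u=\sum_j\sum_i\ip{C_i}{v_ju^T}^2=\sum_j\sum_i x_j(v_j^TB_iu)^2.
\]
By Bessel's inequality, each $j$ contributes at most $1$. The indices with $x_j\le2$ together contribute at most $2\sum_i\|B_iu\|^2=2u^T\Sigma_1u$. \BlackBox

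\begin{lemma}\label{small-move}
Let $X\succeq\frac12S^{-1}$, and let $p'$ be obtained from $p=(S,X)$ by a displacement of norm at most $s\le1/10$. Then $p'$ is a state, and $S$, $X$, $J$, $H$, $\Sigma_1$, $\Sigma_2$ change by factors $1\pm O(s)$ in the semidefinite order. A displacement with coordinates $h=(Y,Z)$ at $p$ has coordinates $(Y,Z')$ at $p'$, where $|Z'-Z|=O(s)\|h\|_p$. In particular, the norms at $p$ and $p'$ agree up to a factor $1\pm O(s)$.
\end{lemma}
{\bf Proof.} Normalize $p$. For all $U\in\mathbb S^n$ we have $\|U\|_F\le\sqrt2\,|U|$ and
\begin{equation}\label{relative}
\|X^{-1/2}J(U)X^{-1/2}\|_F\le\|X^{1/2}UX^{-1/2}\|_F\le\sqrt2\,|U|.
\end{equation}
So $S$ and $X$ change by factors $1\pm2s$. The claims about $J,H,\Sigma_1,\Sigma_2$ follow by monotonicity.

If $J'$ is the operator at $p'$, then $Z'-Z=(J'^{-1}J-\mathrm{id})(Z-Y)$. The operator $J'^{-1}J$ is self-adjoint for $|\cdot|$, and its eigenvalues are $1\pm O(s)$. This proves the remaining claims. \BlackBox

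\section{Potential function}

Fix $\eta\in(0,1/10]$ and put $\eps=n^{-\eta}$. We assume that $n$ exceeds a constant depending on $\eta$. The proofs use $n$ only as an upper bound on the order of the matrices, so for smaller instances that constant can take its place.

Let $\mathcal D$ be the set of powers of two in $[1,6n]$. We may assume that $\eps|\mathcal D|\le0.01$. Put
\[
f(x)=\sum_{\mu\in\mathcal D}\Big(\mu\ln(\mu+x)-\frac{\mu x}{\mu+1}\Big).
\]
Then $f'(1)=0$, and $\eps|f'(x)|\le0.01$ for $x>0$. For parameters $t>0$ and $0<\theta\le m^{-1/2}$, the potential function is
\[
\Psi(S,X)=t\tr S-\ip XS+\ln\det X+\theta\ln\det H(X,S^{-1})+\eps\tr f(XS).
\]
We minimize it over $S$ and maximize it over $X$. The first three terms alone would give the usual central path. The fourth term increases $X$ in the directions to which $H$ is sensitive, which slows down the motion in these directions. The last term makes the maximization well conditioned.

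The partial derivatives with respect to $X$ and $S$ are
\begin{equation}\label{partials}
\begin{split}
g_X&=X^{-1}-S+\theta\Sigma_1+\eps Sf'(XS),\\
g_S&=tI-X-\theta S^{-1}\Sigma_2S^{-1}+\eps f'(XS)X.
\end{split}
\end{equation}
Hence the gradient of $\Psi$ with respect to $\|\cdot\|_p$ has the coordinates
\begin{equation}\label{gradient}
g=\big(A^*H^{-1}A(g_S-J(g_X)),\ g_X\big).
\end{equation}
We call a state {\em centered} if $\|g\|_p\le\eps^4$.

\begin{lemma}\label{centered}
At a centered state,
\[
X^{-1}+\theta\Sigma_1\preceq1.02\,S,\qquad \theta\Sigma_2\preceq5S,\qquad \ip XS\le5n.
\]
\end{lemma}
{\bf Proof.} Normalize the state. Let $u$ be a unit eigenvector of $X$ with eigenvalue $x$. Then $x(u^Tg_Xu)^2\le|g_X|^2\le\eps^8$, while $u^Tg_Xu\ge1/x-1.01$. These inequalities exclude $x\le1/2$. Therefore $\|g_X\|\le\sqrt2\eps^4\le0.01$, and
\[
0.98\,I\preceq X^{-1}+\theta\Sigma_1\preceq1.02\,I.
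\]

If $x>2$, the left inequality gives $\theta u^T\Sigma_1u\ge0.48$. Since $\tr(X\Sigma_1)=m$, the eigenvalues of $X$ greater than $2$ sum to at most $3\theta m$. Thus $\tr X\le2n+3\sqrt m\le5n$. There are at most $2\theta m$ such eigenvalues, so Lemma \ref{transfer} yields $\theta\Sigma_2\preceq(2\theta^2m+2.04)I\preceq5I$. \BlackBox

The last step is the reason for requiring $\theta\le m^{-1/2}$. We call a state {\em admissible} if
\[
X^{-1}+\theta\Sigma_1\preceq\tfrac54S,\qquad \theta\Sigma_2\preceq6S,\qquad \ip XS\le6n.
\]
By Lemmas \ref{small-move} and \ref{centered}, a displacement of norm at most $\eps$ takes a centered state to an admissible one.

Let $E(h)=H^{-1/2}\dot HH^{-1/2}$, where $\dot H$ is the derivative of $H$ along the displacement with coordinates $h$. The first estimate below bounds the speed of $H$. The second one will bound the variance of our estimate of the gradient.

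\begin{lemma}\label{speed}
At an admissible state, $\|E(h)\|_F^2\le20\|h\|_p^2/\theta$ for all $h$. If $h$ runs over an orthonormal basis of the displacements, then $\sum_h\|E(h)\|_F^2\le7m/\theta$.
\end{lemma}
{\bf Proof.} Normalize the state and use the basis $B_i$ in place of $A_i$, so that $H=I$. Put $U=Y-Z$, so that $\dot X=-\frac12(XU+UX)$, and
\[
a_i=X^{1/2}UB_i,\qquad b_i=X^{1/2}B_iY.
\]
We have $\dot H_{ij}=\tr(B_i\dot XB_j)-\tr(B_iXB_jY)$. Thus $-\dot H$ is the symmetric part of $\alpha+\beta$, where $\alpha_{ij}=\ip{C_i}{a_j}$ and $\beta_{ij}=\ip{C_i}{b_j}$. Bessel's inequality gives
\begin{equation}\label{bessel}
\|\dot H\|_F^2\le\sum_j\|a_j+b_j\|_F^2.
\end{equation}
By (\ref{sigma}) and admissibility, which implies $X\succeq\frac45I$,
\begin{equation}\label{ab}
\begin{split}
\theta\sum_j\|a_j\|_F^2&=\theta\tr(UXU\Sigma_1)\le\tfrac54|U|^2,\\
\theta\sum_j\|b_j\|_F^2&=\theta\tr(Y^2\Sigma_2)\le\tfrac{15}2|Y|^2.
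\end{split}
\end{equation}
The first claim follows because $|U|^2\le2\|h\|_p^2$.

For the second claim, let $\sigma=\tr(\Sigma_1\Sigma_2)\le5m/(4\theta)$. Observe that $\alpha_{ij}=\ip{X^{1/2}B_iB_j}{X^{1/2}U}$. So, when $U$ runs over any system that is orthonormal for $|\cdot|$,
\[
\sum_U\|\alpha\|_F^2\le\sum_{i,j}\|X^{1/2}B_iB_j\|_F^2=\sigma.
\]
When $Y$ runs over the $B_k$, we have $\sum_Y\|\beta\|_F^2\le\sum_k\tr(B_k^2\Sigma_2)=\sigma$. The sum in the lemma does not depend on the basis. The basis vectors $(B_k,0)$ contribute at most $4\sigma$ to it, and those of the form $(0,Z)$ at most $\sigma$. \BlackBox

Next we show that, in our coordinates, $\Psi$ is strongly convex in $Y$ and strongly concave in $Z$.

\begin{lemma}\label{hessian}
At an admissible state, let $Q(Y,Z)$ be the second derivative of $\Psi$ along the straight line with direction $h=(Y,Z)$. Then
\[
|Q(Y,Z)|=O(\|h\|_p^2),\qquad Q(Y,0)\ge\tfrac12|Y|^2,\qquad Q(0,Z)\le-\tfrac29\eps|Z|^2.
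\]
\end{lemma}
{\bf Proof.} We keep the notation of the previous proof. The term $t\tr S$ is linear. For the next two terms, using (\ref{relative}), we get
\[
(-\ip XS)''=2\ip{U}{J(Y)},\qquad -\tr(UXUX^{-1})\le(\ln\det X)''\le0.
\]
The expansion $(I+sY)^{-1}=I-sY+s^2Y^2-\cdots$ gives
\[
(\ln\det H)''=\tr\ddot H-\|\dot H\|_F^2=2\sum_i\big(\ip{a_i}{b_i}+\|b_i\|_F^2\big)-\|\dot H\|_F^2.
\]
By (\ref{bessel}), this is at least $\sum_i(\|b_i\|_F^2-\|a_i\|_F^2)\ge-\tr(UXU\Sigma_1)$.

Let $Q_0$ be the contribution of the first four terms of $\Psi$. By (\ref{ab}), $|Q_0|=O(\|h\|_p^2)$. If $Y=0$, then all $b_i$ vanish and $Q_0\le0$. If $Z=0$, then $U=Y$ and
\[
Q_0\ge2|Y|^2-\tr\big(YXY(X^{-1}+\theta\Sigma_1)\big)\ge\tfrac34|Y|^2.
\]

It remains to consider $\tr f(XS)$. With $D=(\mu I+X)^{-1}$ and $V=\dot X+XY$, the summand with index $\mu$ has the second derivative
\[
Q_\mu=2\mu\tr(D\dot XY)-\mu\tr(DVDV)+\frac{2\mu}{\mu+1}\ip{U}{J(Y)}.
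\]
The matrices $\mu D$ and $XD$ commute with $X$ and have norm at most $1$. Hence $\mu|\tr(D\dot XY)|\le|U||Y|$ and $\sqrt\mu\,\|D^{1/2}VD^{1/2}\|_F\le|U|+|Y|$. It follows that
\[
|Q_\mu|\le4|U||Y|+(|U|+|Y|)^2.
\]
Since $\eps|\mathcal D|\le0.01$, this proves the first two claims.

For the third claim, let $Y=0$ and work in an eigenbasis of $X$. Put $\bar x_{ij}=(x_i+x_j)/2\in[4/5,6n]$. Then $\dot X_{ij}=\bar x_{ij}Z_{ij}$ and $|Z|^2=\sum_{i,j}\bar x_{ij}Z_{ij}^2$. Moreover,
\[
-Q_\mu=\sum_{i,j}\frac{\mu\bar x_{ij}^2Z_{ij}^2}{(\mu+x_i)(\mu+x_j)}
\ge\sum_{i,j}\frac{\mu\bar x_{ij}}{(\mu+\bar x_{ij})^2}\,\bar x_{ij}Z_{ij}^2.
\]
For each pair $i,j$, some $\mu\in\mathcal D$ is within a factor $2$ of $\bar x_{ij}$. For this $\mu$, the last fraction is at least $2/9$. \BlackBox

Every state provides a candidate solution of (\ref{problem}):
\[
X^\circ=J(Y_0)-g_S,\qquad\mbox{where } Y_0=A^*H^{-1}A(g_S).
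\]
It satisfies $A(X^\circ)=0$ because $AJA^*=H$.

\begin{lemma}\label{candidate}
At a centered state, $\frac12S^{-1}\preceq X^\circ+tI\preceq8X$. Moreover, $t|\tr Y|\le18\sqrt n\,|Y|$ for all $Y\in\cY$.
\end{lemma}
{\bf Proof.} The number $\ip{g_S}{Y}$ is the derivative of $\Psi$ in the direction $(Y,Y)$. The matrix $Y_0$ represents this functional on $\cY$, so $|Y_0|\le\sqrt2\eps^4$. By (\ref{relative}), $J(Y_0)$ lies between $-2\eps^4X$ and $2\eps^4X$. By (\ref{partials}) and Lemma \ref{centered}, $tI-g_S$ lies between $0.99X$ and $7X$, and $S^{-1}\preceq1.02X$. This proves the first claim.

Put $W=X^\circ+tI$. For $Y\in\cY$ we have $t\tr Y=\ip WY$. By the Cauchy--Schwarz inequality,
\[
\ip WY^2\le\ip WS\,\tr(WYS^{-1}Y)\le40n\cdot8|Y|^2.
\]
\BlackBox

\section{Abstract algorithm}

At iteration $k=1,2,\dots$ we use the parameters
\[
t_k=\Big(1-\frac{\eps^8}{\sqrt n}\Big)^{k-1},\qquad
\theta_k=\min\Big\{\frac{\eps^{16}k^2}{m},\ \frac1{\sqrt m}\Big\}.
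\]
The gradual increase of $\theta$ lets us start from the identity matrix. Some iterations are designated as {\em checkpoints}. Their choice and the estimation of the gradient are left to the next section.

\begin{algorithm}\label{abstract}
\end{algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} The operator $A$ and $\delta\in(0,1)$.}
\STATE{{\bf Output:} A solution of (\ref{problem}) or a certificate that $\lambda^*<\delta$.}
\STATE{$(S,X):=(I,I)$.}
\FOR{$k=1,2,\dots$}
\STATE{$(t,\theta):=(t_k,\theta_k)$.}
\IF{$k$ is a checkpoint}
\STATE{If $X^\circ\succ0$, return $X^\circ$. If $\tr S>1/\delta$, return $S$.}
\ENDIF
\STATE{Find $\hat g=(\hat Y,\hat Z)\in\cY\times\mathbb S^n$ with $\|\hat g-g\|_p\le\eps^6$.}
\STATE{$(S,X):=\big(S-\eps^2\hat Y,\ X+\eps^2J(\hat Y+\hat Z)\big)$.}
\ENDFOR
\end{algorithmic}

\medskip
We measure the motion of the Gram matrix by
\[
\dist(H,H')=\|\ln(H^{-1/2}H'H^{-1/2})\|_F.
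\]
This is the path metric on positive definite matrices whose length element is $\|H^{-1/2}\dot HH^{-1/2}\|_F$; see \cite[Section 6.1]{bhatia}.

\begin{lemma}\label{iteration}
If the state at iteration $k$ is centered, so is the state at iteration $k+1$. Their Gram matrices satisfy $\dist(H_k,H_{k+1})\le\theta_k^{-1/2}$.
\end{lemma}
{\bf Proof.} Let $p$ and $p'$ be the two states, and let $R(Y,Z)=(Y,-Z)$. The step has the coordinates $h=-\eps^2R\hat g$, and $\|h\|_p\le2\eps^6$. So all states of the segment $[p,p']$ are admissible. Integrating the first estimate of Lemma \ref{speed} over the segment proves the bound on the distance.

First keep the parameters fixed. Let $\bar Q$ be the average Hessian of $\Psi$ on the segment, regarded as a self-adjoint operator for the inner product $\ip{\cdot}{\cdot}_p$ at $p$. In this inner product, the derivative of $\Psi$ at $p'$ is represented by $g+\bar Qh$.

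By Lemmas \ref{small-move} and \ref{hessian}, $\bar Q$ has norm $O(1)$. Its quadratic form is at least $\frac\eps5|Y|^2$ at $(Y,0)$ and at most $-\frac\eps5|Z|^2$ at $(0,Z)$. The mixed terms cancel in $\ip{g}{\bar QRg}_p$, so this number is at least $\frac\eps5\|g\|_p^2$. Hence
\[
\|g-\eps^2\bar QRg\|_p^2\le\big(1-\tfrac25\eps^3+O(\eps^4)\big)\|g\|_p^2.
\]
Replacing $g$ by $\hat g$ in the step adds $O(\eps^8)$ to the norm. Passing to the norm at $p'$ costs a factor $1+O(\eps^6)$. So the gradient at $p'$ has norm at most $\eps^4-\frac15\eps^7+O(\eps^8)$. In particular, $p'$ is centered for the old parameters.

Now change the parameters, in which $\Psi$ is affine. By Lemma \ref{candidate}, the change of $t$ changes the gradient by at most $18\eps^8$. The derivative of $\ln\det H$ along $h$ is $\tr E(h)$, and $|\tr E(h)|\le\sqrt{20m/\theta_k}\,\|h\|_{p'}$ by Lemma \ref{speed}. Since $0\le\theta_{k+1}-\theta_k\le3\eps^8\sqrt{\theta_k/m}$, the change of $\theta$ contributes $O(\eps^8)$ as well. The resulting norm is at most $\eps^4$. \BlackBox

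We also need a crude bound on the change of $H$ over many iterations.

\begin{lemma}\label{crude}
If the states at iterations $k$ and $l$ are centered and $|k-l|\le\sqrt n$, then $H_l\preceq O(n^3)H_k$.
\end{lemma}
{\bf Proof.} Put $W_k=X_k^\circ+t_kI$. The matrix $W_k/t_k-W_l/t_l$ lies in the kernel of $A$, so it is orthogonal to $S_k-S_l$. That is,
\[
\frac{\ip{W_k}{S_l}}{t_k}+\frac{\ip{W_l}{S_k}}{t_l}=\frac{\ip{W_k}{S_k}}{t_k}+\frac{\ip{W_l}{S_l}}{t_l}.
\]
Here $t_k/t_l\in[1/2,2]$. Lemmas \ref{centered} and \ref{candidate} give $\ip{S_l^{-1}}{S_k}=O(n)$, and so $S_l^{-1}\preceq O(n)S_k^{-1}$. Then $X_l\preceq5nS_l^{-1}\preceq O(n^2)X_k$. The claim follows by monotonicity. \BlackBox

\begin{theorem}\label{iterations}
Let $\bar\delta=\max\{\delta,\lambda^*\}$. All states of Algorithm \ref{abstract} are centered, and its output is correct. It stops no later than at the first checkpoint with
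\[
k>1+\eps^{-8}\sqrt n\,\ln(2/\bar\delta).
\]
\end{theorem}
{\bf Proof.} At the initial state, $\Sigma_1=\Sigma_2$ has trace $m$ and $\theta_1m=\eps^{16}$. So this state is admissible. Since $f'(1)=0$ and $t_1=1$, only the term $\theta_1\ln\det H$ contributes to the gradient. By Lemma \ref{speed}, its gradient has norm at most $\sqrt{20\theta_1m}\le\eps^4$. Lemma \ref{iteration} now shows that all states are centered. The output is correct by (\ref{certificate}) and $A(X^\circ)=0$.

For $k$ as in the statement, $t_k<\bar\delta/2$. Suppose that $X^\circ$ is not positive definite. Then Lemma \ref{candidate} gives $\tr S\ge1/(2t_k)>1/\bar\delta$. By (\ref{certificate}), $\bar\delta\ne\lambda^*$. Hence $\bar\delta=\delta$, and $S$ is returned. \BlackBox

\section{Application to semidefinite programming}

In this section, $O^*$ hides constants depending on $\eta$ and a factor $n^{c\eta}$, where $c$ is an absolute constant.

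Let $\omega(1,x,1)$ be the exponent of a matrix product with dimensions $m,m^x,m$, taken in any order. We use the bounds $\omega(1,1,1)\le9/4$ \cite{openai} and $\omega(1,1/2,1)=2$ \cite[Corollary 1.2]{uznanski}. The exponent is convex in $x$, so a product with dimensions $m,r,m$ takes time
\begin{equation}\label{mm}
O^*(m^{7/4}\sqrt r)\qquad\mbox{for }\sqrt m\le r\le m.
\end{equation}
Inversion, Cholesky factorization, and selection of a maximal independent set of columns have the same exponent as square multiplication \cite[Chapter 16]{bcs}.

We call an $m\times m$ matrix $L$ a {\em $\beta$-preconditioner} for $H$ if $\|L^THL-I\|\le\beta$. We first show that a preconditioner is all that an iteration needs.

\begin{lemma}\label{estimate}
Given a centered state and a $\frac12$-preconditioner $L$ for $H$, we can compute, in time $O^*(\cT+m^2+n^{9/4})$, an estimate $\hat g$ such that $\|\hat g-g\|_p\le\eps^6$ with probability at least $1-n^{-2}$.
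\end{lemma}
{\bf Proof.} Let $\phi$ be a Taylor polynomial of $x^{-1/2}$ at $1$, and put $F=L\phi(L^THL)$. For a suitable degree $O(\log n)$, the matrix $FF^T$ is within a factor $1\pm n^{-3}$ of $H^{-1}$. We do not form $F$, but only multiply by it.

Take a standard Gaussian $m\times q$ matrix $\Xi$ with $q=\lceil\eps^{-13}\sqrt m\rceil$, and compute
\[
\hat M=\frac1q(F\Xi)(F\Xi)^T.
\]
Evaluate (\ref{partials}) with $\hat M$ in place of $H^{-1}$ in $\Sigma_1$ and $\Sigma_2$. Then evaluate (\ref{gradient}) with $FF^T$ in place of $H^{-1}$. The result is $\hat g$.

By (\ref{mm}), the products involving $\Xi$ cost $O^*(m^2)$. The rest consists of matrix-vector products, $O(1)$ evaluations of $A,A^*,H,H^*$, and $O(\log n)$ products and inversions of order $n$. This proves the time bound.

The use of $\hat M$ changes the derivative of $\Psi$ along $h$ by $e(h)=\theta\ip{\hat M-H^{-1}}{\dot H}$. Lemma \ref{speed} gives
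\[
|\mathbb E\,e(h)|\le\theta n^{-3}\sqrt m\,\|E(h)\|_F=O(n^{-2})\|h\|_p.
\]
For a standard Gaussian vector $\xi$ and a symmetric matrix $G$, the variance of $\xi^TG\xi$ is $2\|G\|_F^2$. Hence $e_0=e-\mathbb Ee$ satisfies $\mathbb E\,e_0(h)^2\le3\theta^2\|E(h)\|_F^2/q$. Summing over an orthonormal basis and using Lemma \ref{speed} again, we obtain
\[
\sum_h\mathbb E\,e_0(h)^2\le\frac{21\,\theta m}{q}\le21\eps^{13}.
\]

Every quadratic polynomial $w$ in Gaussian variables satisfies $(\mathbb E|w|^s)^{1/s}\le(s-1)(\mathbb Ew^2)^{1/2}$ for $s\ge2$ \cite[Theorem 5.10]{janson}. By Minkowski's inequality, the same holds for the norm $(\sum_he_0(h)^2)^{1/2}$ of the functional $e_0$. Take $s=\lceil5/\eta\rceil$. By Markov's inequality, this norm exceeds $\eps^6/2$ with probability at most $(2s\sqrt{21\eps})^s\le n^{-2}$.

Outside this event, the bias and the use of $FF^T$ in (\ref{gradient}) add $O(n^{-2})$ to the error. This is less than $\eps^6/2$. \BlackBox

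It remains to maintain the preconditioner. The next lemma repairs one that fails in few directions. It is an application of randomized subspace iteration \cite{hmt}.

\begin{lemma}\label{repair}
Let $\eps\le\beta\le0.01$, and let $r\ge\sqrt m$ be an integer. Suppose that the eigenvalues of $G=L^THL$ lie in $[n^{-4},n^4]$, and that at most $r$ of them lie outside $[1-\beta,1+\beta]$. Given $L$, $H$ and $r$, we can compute, in time $O^*(m^{7/4}\sqrt r)$, a matrix that is a $5\beta$-preconditioner for $H$ with probability at least $1-n^{-2}$.
\end{lemma}
{\bf Proof.} If $r\ge m$, we factor $H$. Otherwise, put $D=G-I$ and $s=\lceil30\log_2n\rceil$, and take a standard Gaussian $m\times r$ matrix $\Xi$. Compute an orthonormal basis $V$ of the range of $D^s\Xi$ and a Cholesky factorization $V^TGV=R^TR$. Return
\[
L'=L\big(I+V(R^{-1}-I)V^T\big).
\]
The matrix $G$ is never formed, and every product has a dimension at most $r$. So (\ref{mm}) gives the time bound.

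Let $V_1$ consist of orthonormal eigenvectors of $D$ for the $r$ eigenvalues of largest modulus. The matrix $\Xi_1=V_1^T\Xi$ is square and standard Gaussian. The reciprocal length of each row of $\Xi_1^{-1}$ is distributed as the modulus of a standard Gaussian variable. Hence, with probability at least $1-n^{-2}$, we have $\|\Xi_1^{-1}\|\le n^6$ and $\|\Xi\|\le n^4$. Assume that this is the case.

Let $\Pi$ be the spectral projector of $D$ for the eigenvalues of modulus greater than $2\beta$. A unit vector $v$ in its range equals $D^sw$ for some $w$ in the same range with $\|w\|\le(2\beta)^{-s}$. For $x=\Xi_1^{-1}V_1^Tw$,
\[
\|D^s\Xi x-v\|=\|D^s(I-V_1V_1^T)\Xi x\|\le2^{-s}n^{10}\le n^{-20}.
\]
Thus $\|V_\perp^T\Pi\|\le n^{-20}$, where $V_\perp$ completes $V$ to an orthonormal basis.

In the basis $(V,V_\perp)$, the matrix $L'^THL'-I$ has the diagonal blocks $0$ and $V_\perp^TDV_\perp$. Its off-diagonal block is
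\[
V_\perp^TDVR^{-1}=(V_\perp^TDG^{-1/2})(G^{1/2}VR^{-1}),
\]
and the last factor has orthonormal columns. Splitting $D$ into $\Pi D$ and $(I-\Pi)D$, we get
\[
\|L'^THL'-I\|\le2\beta+\frac{2\beta}{\sqrt{1-2\beta}}+O(n^{-16})\le5\beta.
\]
\BlackBox

As in the maintenance schemes for linear programming \cite{cls}, repairs of large rank are made rarely.

\begin{lemma}\label{maintain}
Let $\ell\le m^{1/4}$. Let positive definite matrices $H_0,\dots,H_{\ell-1}$ of order $m$ be revealed one at a time, each possibly depending on earlier random choices. Suppose that $\dist(H_{i-1},H_i)\le\sqrt m/\ell$ and $H_i\preceq O(n^3)H_j$ for all $i,j$. Then we can compute a $\frac12$-preconditioner for each matrix upon its arrival, in total time $O^*(m^{9/4})$. Given success so far, each step fails with probability at most $n^{-2}$.
\end{lemma}
{\bf Proof.} We obtain $L_0$ by factoring $H_0$. Write $i\ge1$ in base $b=\lceil1/\eps\rceil$. Let $b^j$ be the position of its lowest nonzero digit, and let $i'$ be obtained by setting this digit to zero. We compute $L_i$ by applying Lemma \ref{repair}, with fresh randomness, to $L_{i'}$, $H_i$ and
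\[
r_j=\big\lceil b^{2j+2}m/(\ell\eps)^2\big\rceil\ge\sqrt m.
\]

Let $d(i)\le1+1/(2\eta)$ be the number of nonzero digits of $i$. Put $\beta_i=15^{d(i)}\eps$, which is at most $1/300$ for large $n$. We show by induction that $L_i$ is a $\beta_i$-preconditioner for $H_i$.

We have $\dist(H_{i'},H_i)\le b^{j+1}\sqrt m/\ell$. So at most $r_j$ eigenvalues of $H_{i'}^{-1}H_i$ lie outside $[e^{-\eps},e^\eps]$. By the min-max principle, the ordered eigenvalues of $L_{i'}^TH_iL_{i'}$ agree with those of $H_{i'}^{-1}H_i$ up to factors $1\pm\beta_{i'}$. Thus Lemma \ref{repair} applies with $\beta=3\beta_{i'}$ and gives the accuracy $15\beta_{i'}=\beta_i$.

At most $\ell/b^j$ indices have a given value of $j$. Each of them costs $O^*(m^{7/4}\sqrt{r_j})=O^*(m^{9/4}b^j/\ell)$, and $j$ takes $O(1/\eta)$ values. \BlackBox

\begin{theorem}\label{main}
For every fixed $\zeta>0$ there is a Las Vegas algorithm which, given $A$ and $\delta\in(0,1)$, returns either a solution of (\ref{problem}) or a positive definite $S\in I+\cY$ with $\tr S>1/\delta$. In the latter case, every solution in $\Delta$ has an eigenvalue less than $\delta$. The expected running time is
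\[
O\Big(n^{1/2+\zeta}\,\big(\cT+m^2+n^{9/4}\big)\,\log\frac{2}{\max\{\delta,\lambda^*\}}\Big).
\]
\end{theorem}
{\bf Proof.} We divide the iterations of Algorithm \ref{abstract} into epochs. An epoch starting at iteration $k$ has length
\[
\ell=\max\{1,\lfloor\sqrt{\theta_km}\rfloor\}\le m^{1/4}\le\sqrt n,
\]
and its first iteration is a checkpoint. Within an epoch, preconditioners are computed by Lemma \ref{maintain} and gradients by Lemma \ref{estimate}.

Suppose that an epoch starts at a centered state. As long as no randomized step has failed, Lemmas \ref{iteration} and \ref{crude} apply. They give the hypotheses of Lemma \ref{maintain}, because $\theta$ never decreases and $\theta_k^{-1/2}\le\sqrt m/\ell$ whenever $\ell>1$. So the epoch ends at a centered state with probability at least $1-2\ell n^{-2}\ge1/2$.

At the end of the epoch we invert $H$ and check exactly whether we have a centered state. If not, or if some factorization broke down on the way, we repeat the epoch from its first state. Thus every checkpoint is reached at a centered state, which is all that the stopping argument of Theorem \ref{iterations} uses. The expected number of attempts per epoch is at most $2$. Including the exact computations, an attempt costs
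\[
O^*\big(m^{9/4}+\ell(\cT+m^2+n^{9/4})\big).
\]

While $\theta_k<m^{-1/2}$, we have $\ell\ge\eps^8k/2$, so there are $O^*(1)$ such epochs. Afterwards, $\ell\ge m^{1/4}/2$, and hence $m^{9/4}=O(\ell m^2)$. By Theorem \ref{iterations}, the lengths of all epochs sum to $O^*(\sqrt n\log(2/\bar\delta))$. Finally, $m^{9/4}\le\sqrt n\,m^2$. Choosing $\eta$ small enough in terms of $\zeta$ completes the proof. \BlackBox

The quantity $\cT$ can be estimated as follows.
\begin{itemize}
\item Suppose that the $A_i$ have $N$ nonzero entries in total. Then $H$ and $H^*$ are sums over pairs of these entries, so $\cT=O(N^2+n^2)$. This way of assembling $H$ is classical \cite{fkn}.
\item Suppose that a constant number of dense equations is added. For a dense $A_i$, its row of $H$ is obtained by applying $A$ to the symmetric part of $PA_iX$. Its terms in $H^*$ are products of $A_iP$ with elements of $\cY$, and their transposes. So $\cT=O^*(N^2+n^{9/4})$.
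\item Suppose that $A_i=v_iv_i^T$, as in sum-of-squares programs written in an interpolation basis, and put $V=(v_1,\dots,v_m)$. With $\odot$ denoting the entrywise product,
\[
H(X,P)=(V^TXV)\odot(V^TPV),\qquad H^*(M,P)=V\big(M\odot(V^TPV)\big)V^T.
\]
For $m=n^a$ with $1\le a\le2$, the bound $\omega(1,x,1)\le1+x+1/(4x)$ for $x\ge1/2$ \cite{uznanski} gives $\cT=O^*(n^{(1+a/2)^2})$.
\item For arbitrary data, $\cT=O(m^2n^2+mn^3)$. Even this estimate makes the bound of Theorem \ref{main} smaller than that of \cite{chubanov} by a factor $n^{1/2-\zeta}$.
\end{itemize}

\begin{corollary}\label{sparse}
If all but $O(1)$ of the matrices $A_i$ have $N$ nonzero entries in total, the expected running time is $O(n^{1/2+\zeta}(N^2+n^{9/4})\log(2/\delta))$.
\end{corollary}

\begin{corollary}
The Lov\'asz theta function of a graph with $n$ vertices and $m$ edges can be computed within an additive error $\xi\in(0,1)$ in expected time $O(n^{1/2+\zeta}(m^2+n^{9/4})\log^2(n/\xi))$.
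\end{corollary}
{\bf Proof.} The value $\vartheta\in[1,n]$ is the maximum of $\mathbf 1^TX\mathbf 1$ over the matrices $X\in\Delta$ that vanish on the edges. For $v\in[1,n]$, consider (\ref{problem}) in the block variable $(X,z)$, with the edge equations and the dense equation $\mathbf 1^TX\mathbf 1-v\tr X=z$. A solution proves that $\vartheta>v$.

If $\vartheta\ge v+\xi/2$, mix an optimal $X$ with $I/n$, giving the latter the weight $\xi/(4n)$. The result has $\lambda_{\min}(X)\ge\xi/(4n^2)$ and $\xi/4\le z\le n-1$, so $\lambda^*\ge\xi/(4n^3)$. Hence a certificate for $\delta=\xi/(4n^3)$ proves that $\vartheta<v+\xi/2$. Bisection on $v$ needs $O(\log(n/\xi))$ applications of Corollary \ref{sparse}. \BlackBox

The following table compares the exponents of $n$, rounded to three decimals, for $m=n^a$ and $N=O(m)$. The fourth row is the bound of \cite{jnw} evaluated at $\omega=9/4$. It is stated there for sum-of-squares programs, and we include it as the benchmark for low-rank updates.

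\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $\ a=9/8\ $ & $\ a=4/3\ $ & $\ a=3/2\ $ & $\ a=7/4\ $\\ \hline
Chubanov \cite{chubanov} & 5.5 & 5.667 & 6 & 6.5\\
Classical path following \cite{nn} & 3.031 & 3.5 & 3.875 & 4.438\\
Song and Zhang \cite{sz-fast} & 3.406 & 3.667 & 3.875 & 4.25\\
Low-rank updates, $nm^{7/4}$ & 2.969 & 3.333 & 3.625 & 4.063\\
Corollary \ref{sparse} & 2.75 & 3.167 & 3.5 & 4
\end{tabular}
\end{center}

Our exponent $\max\{11/4,\,2a+1/2\}$ is strictly smaller than all the others for every $1<a<2$. For rank-one equations our exponent is $1/2+(1+a/2)^2$, which is below $1+7a/4$ by $(a-1)(2-a)/4$. There is no gain at $a=1$ or $a=2$.

{\em Remark.} The saving over a factorization in each iteration does not depend on the recent bounds for matrix multiplication. Put $\gamma=\max\{\omega(1,1/2,1),\ \omega-1/4\}$. By convexity, (\ref{mm}) holds with $m^{\gamma-1/4}$ in place of $m^{7/4}$. The same proof then gives Theorem \ref{main} with $m^\gamma+n^\omega$ in place of $m^2+n^{9/4}$. The earlier estimates $\omega<2.372$ and $\omega(1,1/2,1)<2.043$ of \cite{alman} give $\gamma<2.122$, which is again a saving of $m^{1/4}$.

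\section{Summary}

We have introduced a potential function for semidefinite feasibility problems whose saddle points can be followed in $O(n^{1/2+\zeta}\log(2/\delta))$ gradient steps. After a short initial phase, each step changes the Gram matrix of the equations by $O(m^{1/4})$ in the relative Frobenius norm. This makes the amortized cost of the linear systems almost quadratic in $m$. For sparse or rank-one equations whose number lies polynomially between $n$ and $n^2$, the running time improves on the earlier bounds by a polynomial factor.

\end{document}
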